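\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\dGAB}{d_{\mathrm{GAB}}}
\newcommand{\dsym}{d_{\mathrm{sym}}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\bt}{\bar{\theta}}
\newcommand{\ls}{\lambda_{\ast}}
\newcommand{\Tcal}{\mathcal{T}}

\title{Sharp Triangle Inequalities for\\ Generalized Alpha-Beta Divergences}
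\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized alpha-beta (GAB) divergences are indexed by hyperparameters $\alpha,\beta$ and a generating function $\psi$. Roy, Basu, Ghosh and Basu characterized their nonnegativity and asked when their symmetrizations satisfy the triangle inequality. We show how far nonnegativity can be strengthened in this direction when $\alpha\beta(\alpha+\beta)\neq0$ and $\psi(e^t)$ is continuously differentiable, strictly increasing and convex. If $\alpha\beta<0$, no power of $d(P,Q)+d(Q,P)$ is a metric on all alphabets. If $\alpha\beta>0$, no generating function admits an exponent above $\ls=\min\{|\alpha|,|\beta|\}/|\alpha+\beta|$. Our main result is that, for $\alpha\beta>0$ and $\psi(x)=x^\phi$ with any real $\phi>0$, the best exponent is exactly $\ls\min\{1,\phi\}$. At this exponent the triangle inequality holds even without symmetrization. This settles the question for the $(\phi,\gamma)$-divergences of Jones et al.\ with $\phi,\gamma>0$, and extends a theorem of Csisz\'ar and Fischer, which corresponds to $\phi=1$. We carry the sharp inequality over to a class of generating functions defined by a log-convexity condition. We also show that the logarithmic divergences, and the bridge divergences with $\alpha+\beta\neq1$, have no metric power.
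\end{abstract}

\section{Introduction}\label{sec:intro}

Density-based divergences are a standard tool of robust inference. Nonnegativity and definiteness suffice for a minimum divergence functional to be Fisher consistent, but many further arguments compare three distributions at once: the truth, an estimate of it, and a fitted model. Such arguments need a triangle inequality. A smooth divergence is locally quadratic, so it has to be raised to a fractional power first. A larger power gives a stronger inequality, and one would like to know the largest.

Several families are in common use. The density power divergence (DPD) of \citet{basu1998robust} belongs to the alpha-beta (AB) family of \citet{cichocki2011generalized}. Applying a power to each of the three integrals in the DPD gives the $(\phi,\gamma)$-divergence of \citet{jones2001comparison}. A logarithm gives the logarithmic DPD \citep{jones2001comparison,fujisawa2008robust}, and a shifted logarithm gives the bridge divergence \citep{kuchibhotla2019statistical}. Building on \citet{ray2023functional}, \citet{roy2025gab} allowed an arbitrary transformation $\psi$ and characterized the nonnegativity of the resulting generalized alpha-beta (GAB) divergence. Their concluding section leaves open the conditions under which the symmetrized GAB divergence satisfies the triangle inequality. The power transformations are of particular interest here, since \citet{roy2026optimal} single them out in their study of the trade-off between efficiency and breakdown point.

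This paper proves a barrier for all admissible generating functions and constructs divergences that attain it. After the preliminaries in Section~\ref{sec:prelim}, Theorem~\ref{thm:barrier} in Section~\ref{sec:theory} bounds the possible exponent in terms of the ratio of the hyperparameters and the behavior of $\psi$ at zero. Theorem~\ref{thm:power}, the main result, shows that for $\alpha\beta>0$ this bound is exact for every power $\psi(x)=x^\phi$, $\phi>0$. Theorem~\ref{thm:class} extends the sharp inequality to a nonparametric class of generating functions. Section~\ref{sec:application} records two consequences for inference, and Section~\ref{sec:conclusion} lists what remains open. The proofs of the theorems are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\label{sec:notation}

Distributions $P,Q$ on an alphabet $\mathcal{A}$ have densities $p,q$ with respect to a measure $\mu$. Throughout, $\alpha\beta(\alpha+\beta)\neq0$, and
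\[
 \lambda=\frac{\alpha}{\alpha+\beta},\qquad \bl=1-\lambda,\qquad \ls=\min\{\lambda,\bl\}.
\]
Thus $\alpha\beta>0$ exactly when $\lambda\in(0,1)$, and then $\ls\in(0,1/2]$. We also write $\bt=1-\theta$ and $x_+=\max\{x,0\}$. For nonnegative functions $u,v$, let
\begin{equation}\label{eqn:D}
 D_\psi(u,v)=\lambda\,\psi\Big(\int u\dd\mu\Big)+\bl\,\psi\Big(\int v\dd\mu\Big)-\psi\Big(\int u^\lambda v^{\bl}\dd\mu\Big).
\end{equation}
For vectors, $\mu$ is the counting measure. The GAB divergence of \citet{roy2025gab} and its symmetrization are
\[
 \dGAB(P,Q)=\frac{1}{\alpha\beta}D_\psi\big(p^{\alpha+\beta},q^{\alpha+\beta}\big),
 \qquad
 \dsym(P,Q)=\dGAB(P,Q)+\dGAB(Q,P).
\]

We call $\psi\in C^1((0,\infty))$ \emph{admissible} if $\Psi(t)=\psi(e^t)$ is strictly increasing and convex. This is the main validity condition of \citet{roy2025gab}, and it ensures that $\dGAB\geq0$. It also implies that $\psi'>0$ and that $\psi(x)\to\infty$ as $x\to\infty$. We put $\psi(0)=\psi(0+)$ and define the \emph{order of $\psi$ at zero} by
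\[
 \kappa(\psi)=\sup\{\tau\geq0:\ \psi(x)-\psi(0)=O(x^\tau)\text{ as }x\downarrow0\},
\]
with $\kappa(\psi)=0$ if $\psi(0)=-\infty$.

\subsection{Existing metrization results}\label{sec:existing}

The closest earlier result is due to \citet{csiszar1962}; see also the account in \citet{osterreicher1996}. For $\lambda\in(0,1)$, the largest power of $2-\int p^\lambda q^{\bl}-\int p^{\bl}q^\lambda$ that is a metric is $\ls$. Up to the substitution $u=p^{\alpha+\beta}$, this is the case $\psi(x)=x$, and positive integer powers of $x$ follow by passing to product measures. We regard these cases as known, in both their symmetric and directed forms. Metric powers of other $f$-divergences are studied by \citet{kafka1991}, \citet{osterreicher2003}, \citet{vajda2009} and \citet{okamura2025}. The usual method is to integrate a scalar inequality. It does not apply to a general nonlinear $\psi$, because \eqref{eqn:D} is then not the integral of a function of $u$ and $v$.

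A second line of work concerns $\alpha=\beta$ and the exponent $1/2$. Here the integrals in \eqref{eqn:D} are entries of a Gram matrix. The triangle inequality follows if $\psi$, applied entrywise, preserves positive semidefiniteness of $3\times3$ matrices with positive entries. \citet{fitzgerald1977} proved that a positive power $x^\phi$ has this property exactly when $\phi\geq1$, and \citet{bouthat2026} have recently characterized all such preservers in every fixed dimension. We claim no new metrics at the exponent $1/2$. By Theorem~\ref{thm:barrier}, however, this exponent is impossible as soon as $\alpha\neq\beta$ or $\kappa(\psi)<1$, so a different argument is needed there.

\section{Theoretical analysis of the metric exponent}\label{sec:theory}

\subsection{Definition of the metric exponent}

\begin{definition}\label{defn:exponent}
A function $\delta$ of two distributions \emph{satisfies the triangle inequality} if
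\[
 \delta(P_1,P_3)\leq\delta(P_1,P_2)+\delta(P_2,P_3)
\]
on every $(\mathcal A,\mu)$, for all strictly positive probability densities for which the integrals involved are finite. Symmetry of $\delta$ is not required. The \emph{metric exponent} $s^\ast(\alpha,\beta,\psi)$ is the supremum of all $s>0$ for which $\dsym^{\,s}$ satisfies the triangle inequality. It is $0$ if there is no such $s$.
\end{definition}

Our negative results use only step densities on bounded intervals, with Lebesgue measure. Our positive results hold for all nonnegative $p$ with $\int p^{\alpha+\beta}\dd\mu<\infty$, and in particular for such sub-probability densities.

\subsection{A barrier for all admissible generating functions}

The freedom to choose $\psi$ might be expected to give a better triangle inequality than that of the AB divergence. The first theorem shows that it does not, even if powers of the divergence are replaced by other increasing transformations.

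\begin{theorem}\label{thm:barrier}
Let $\psi$ be admissible.
\begin{enumerate}[(a)]
\item Let $\alpha\beta>0$, and let $G:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $G(0)=0$. If $G\circ\dsym$ satisfies the triangle inequality, then $\liminf_{t\downarrow0}G(t)/t^{\ls}>0$.
\item If $\alpha\beta>0$, then $s^\ast(\alpha,\beta,\psi)\leq\ls\min\{1,\kappa(\psi)\}$.
\item If $\alpha\beta<0$, then $s^\ast(\alpha,\beta,\psi)=0$.
\end{enumerate}
\end{theorem}

Both restrictions in (b) come from moving a small mass $x$ to a previously empty cell. The move has divergence $O(x)$. It changes the divergence from an overlapping distribution that charges this cell by order $x^{\ls}$. If the third distribution is concentrated on the cell, the change is of order $\psi(x^{\ls})-\psi(0)$.

\subsection{The exact exponent for power generating functions}

For powers, these two obstructions are the only ones.

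\begin{theorem}\label{thm:power}
Let $\alpha\beta>0$, let $\psi(x)=x^\phi$ with $\phi>0$, and put $s=\ls\min\{1,\phi\}$. Then, for all nonnegative $p_1,p_2,p_3$ with $\int p_i^{\alpha+\beta}\dd\mu<\infty$,
\begin{equation}\label{eqn:directed}
 \dGAB(P_1,P_3)^s\leq \dGAB(P_1,P_2)^s+\dGAB(P_2,P_3)^s .
\end{equation}
Moreover, $\dsym^{\,s}$ is a metric on this set. For no larger exponent does the power of $\dGAB$ or of $\dsym$ satisfy the triangle inequality. In particular,
\[
 s^\ast(\alpha,\beta,x^\phi)=\frac{\min\{|\alpha|,|\beta|\}}{|\alpha+\beta|}\,\min\{1,\phi\}.
\]
\end{theorem}

To our knowledge, the inequality is new for every $\phi\in(0,1)$, and for every non-integer $\phi>1$ when $\alpha\neq\beta$.

The proof fixes three functions, considers all their rescalings at once, and moves $\phi$ away from $1$. At the first value of $\phi$ where the inequality becomes an equality, it is stationary in each of the three scales. These stationarity conditions force a convex ordering among the six integrals involved. The derivative in $\phi$ is then governed by an entropy difference, which we bound below by zero and above by a multiple of a binary entropy (Lemma~\ref{lem:entropy}). The lower bound excludes a first failure at $\phi>1$. The upper bound excludes one at $\phi<1$, provided that the exponent shrinks in proportion to $\phi$. This is precisely the rate that Theorem~\ref{thm:barrier}(b) requires.

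\subsection{Construction of further metric divergences}

A comparison with powers extends the inequality to generating functions that need not be homogeneous or analytic.

\begin{theorem}\label{thm:class}
Let $\alpha\beta>0$ and $\psi(x)=f(x^\phi)$ with $\phi>0$. Suppose that $f\in C^2((0,\infty))$ is strictly increasing, that $f''>0$, and that $t\mapsto\ln f''(e^t)$ is convex. Then \eqref{eqn:directed} holds with $s=\ls\min\{1,\phi\}$, and $\dsym^{\,s}$ is a metric. If $\phi\geq1$ or $f'(0+)>0$, then $s^\ast(\alpha,\beta,\psi)=s$.
\end{theorem}

Sums of log-convex functions are log-convex. Hence a finite sum of positive powers with positive coefficients has the metric exponent of its smallest power. For instance, $\psi(x)=\sqrt x+x^2$ is a concave-convex hybrid of the kind proposed in the conclusion of \citet{roy2025gab}, and its exponent is exactly $\ls/2$. The function $e^x$ attains the universal bound $\ls$, as does any increasing $\psi$ with $\psi''(x)=\max\{1,x\}$.

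Some condition on $\psi$ away from zero is needed, and convexity alone is not enough.

\begin{proposition}\label{prop:none}
Let $\alpha\beta>0$ and $\alpha+\beta\neq1$.
\begin{enumerate}[(a)]
\item If $\psi$ is admissible and $\Psi'$ is bounded, then $s^\ast(\alpha,\beta,\psi)=0$.
\item There is a smooth, strictly increasing, convex $\psi$ with $\psi(x)=x$ near zero and $s^\ast(\alpha,\beta,\psi)=0$.
\end{enumerate}
\end{proposition}

Part (a) covers the bridge divergences. It also covers every admissible function obtained from the construction of \citet{roy2025gab} in which $\Psi'$ is a distribution function. Table~\ref{tab:exponents} collects the examples.

\begin{table}[ht]
\centering
\caption{Metric exponents within the GAB family, for $\alpha\beta>0$. The first two rows go back to \citet{csiszar1962}.}
\label{tab:exponents}
\small
\begin{tabular}{llll}
\toprule
\textbf{Family} & $\psi(x)$ & \textbf{Parameters} & $s^\ast$\\
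\midrule
AB divergence & $x$ & & $\ls$\\
DPD & $x$ & $\alpha=\gamma>0,\ \beta=1$ & $\min\{1,\gamma\}/(1+\gamma)$\\
\midrule
$(\phi,\gamma)$-divergence & $x^\phi/\phi$ & $\alpha=\gamma>0,\ \beta=1,\ \phi>0$ & $\min\{1,\phi\}\min\{1,\gamma\}/(1+\gamma)$\\
Finite sum of powers & $\sum_i c_ix^{\phi_i}$ & $c_i,\phi_i>0$ & $\ls\min\{1,\min_i\phi_i\}$\\
Exponential & $e^x$ & & $\ls$\\
\midrule
Logarithmic AB & $\ln x$ & & $0$\\
Bridge & $\ln(c+x)$ & $c>0,\ \alpha+\beta\neq1$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application in Robust Inference}\label{sec:application}

\subsection{An oracle inequality}

Inequality \eqref{eqn:directed} concerns the unsymmetrized divergence, which is the one minimized in estimation. Let $\alpha,\beta,\psi$ and $s$ be as in Theorem~\ref{thm:power} or~\ref{thm:class}. Let $g$ be the true density, $\hat g$ an estimate of it, and $\mathcal Q$ a model, and suppose that all these densities have integrable $(\alpha+\beta)$-th powers. If $\hat q$ minimizes $\dGAB(\hat g,\cdot)$ over $\mathcal Q$, then
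\[
 \dGAB(g,\hat q)^s\leq\inf_{q\in\mathcal Q}\dGAB(g,q)^s+\dGAB(g,\hat g)^s+\dGAB(\hat g,g)^s .
\]
To see this, apply \eqref{eqn:directed} to $(g,\hat g,\hat q)$, use the minimality of $\hat q$, and apply \eqref{eqn:directed} to $(\hat g,g,q)$. The approximation error enters with constant one. Neither convexity of the model nor a bound on likelihood ratios is needed.

\subsection{The logarithmic divergence}

The logarithmic AB divergence has no metric power, but a bounded transformation of it obeys a sharp triangle inequality.

\begin{corollary}\label{cor:log}
Let $\alpha\beta>0$, $\psi=\ln$ and $\phi,s>0$. Then $\{1-\exp(-\phi\alpha\beta\,\dGAB)\}^s$ satisfies the triangle inequality if and only if $s\leq\ls\min\{1,\phi\}$.
\end{corollary}

When $\alpha+\beta=1$, this is a statement about the R\'enyi divergence of order $\alpha\in(0,1)$. The expression in braces is then a Sharma--Mittal divergence, up to a constant factor.

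\section{Conclusion}\label{sec:conclusion}

For $\alpha\beta(\alpha+\beta)\neq0$, the best metric exponent over all admissible generating functions is $\ls$ if $\alpha\beta>0$, and zero otherwise. When $\alpha\beta>0$, every convex power attains this value, while a concave power $x^\phi$ loses exactly the factor $\phi$. The exponent therefore decreases linearly to zero as one moves from the AB divergence to its logarithmic limit.

We have not determined $s^\ast$ for every admissible $\psi$, and Proposition~\ref{prop:none} shows that it is not a function of $\ls$ and $\kappa(\psi)$ alone. We have also not treated the limiting cases $\alpha\beta(\alpha+\beta)=0$, or symmetrizations of Jensen--Shannon type.

\begin{thebibliography}{99}

\bibitem[Basu et~al.(1998)]{basu1998robust}
A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85:549--559, 1998.

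\bibitem[Bouthat and Guillot(2026)]{bouthat2026}
L.~Bouthat and D.~Guillot. A finite-order characterization of entrywise positivity preservers. arXiv:2608.15904, 2026.

\bibitem[Cichocki et~al.(2011)]{cichocki2011generalized}
A.~Cichocki, S.~Cruces and S.~Amari. Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. \emph{Entropy}, 13:134--170, 2011.

\bibitem[Csisz\'ar and Fischer(1962)]{csiszar1962}
I.~Csisz\'ar and J.~Fischer. Informationsentfernungen im Raum der Wahrscheinlichkeitsverteilungen. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 7:159--180, 1962.

\bibitem[FitzGerald and Horn(1977)]{fitzgerald1977}
C.~H. FitzGerald and R.~A. Horn. On fractional Hadamard powers of positive definite matrices. \emph{J. Math. Anal. Appl.}, 61:633--642, 1977.

\bibitem[Fujisawa and Eguchi(2008)]{fujisawa2008robust}
H.~Fujisawa and S.~Eguchi. Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.}, 99:2053--2081, 2008.

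\bibitem[Jones et~al.(2001)]{jones2001comparison}
M.~C. Jones, N.~L. Hjort, I.~R. Harris and A.~Basu. A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88:865--873, 2001.

\bibitem[Kafka et~al.(1991)]{kafka1991}
P.~Kafka, F.~\"Osterreicher and I.~Vincze. On powers of $f$-divergences defining a distance. \emph{Studia Sci. Math. Hungar.}, 26:415--422, 1991.

\bibitem[Karlin and Novikoff(1963)]{karlin1963}
S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.}, 13:1251--1279, 1963.

\bibitem[Kuchibhotla et~al.(2019)]{kuchibhotla2019statistical}
A.~K. Kuchibhotla, S.~Mukherjee and A.~Basu. Statistical inference based on bridge divergences. \emph{Ann. Inst. Statist. Math.}, 71:627--656, 2019.

\bibitem[Okamura(2025)]{okamura2025}
K.~Okamura. Metrization of powers of the Jensen--Shannon divergence. \emph{Kybernetika}, 61:481--491, 2025.

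\bibitem[\"Osterreicher(1996)]{osterreicher1996}
F.~\"Osterreicher. On a class of perimeter-type distances of probability distributions. \emph{Kybernetika}, 32:389--393, 1996.

\bibitem[\"Osterreicher and Vajda(2003)]{osterreicher2003}
F.~\"Osterreicher and I.~Vajda. A new class of metric divergences on probability spaces and its applicability in statistics. \emph{Ann. Inst. Statist. Math.}, 55:639--653, 2003.

\bibitem[Ray et~al.(2023)]{ray2023functional}
S.~Ray, S.~Pal, S.~K. Kar and A.~Basu. Characterizing the functional density power divergence class. \emph{IEEE Trans. Inform. Theory}, 69:1141--1146, 2023.

\bibitem[Roy et~al.(2025)]{roy2025gab}
S.~Roy, S.~Basu, A.~Ghosh and A.~Basu. Characterization of generalized alpha-beta divergences and associated entropy measures. arXiv:2507.04637, 2025.

\bibitem[Roy et~al.(2026)]{roy2026optimal}
S.~Roy, S.~Basu, A.~Ghosh and A.~Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.

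\bibitem[Vajda(2009)]{vajda2009}
I.~Vajda. On metric divergences of probability measures. \emph{Kybernetika}, 45:885--900, 2009.

\end{thebibliography}

\appendix

\section{Technical Results and Proofs}

\subsection{Preliminary lemmas}

For $s>0$, let $\Tcal_s=\{(x,y,z)\in[0,\infty)^3:z^s\leq x^s+y^s\}$. We use two standard facts.
\begin{enumerate}[label=(T\arabic*)]
\item If $s<s'$, then $\Tcal_{s'}\subset\Tcal_s$. Moreover, $z^s<x^s+y^s$ whenever $(x,y,z)\in\Tcal_{s'}$ and $x,y>0$. This follows from the strict subadditivity of $t^{s/s'}$.
\item If $s<1$ and $k=1/s$, then a nonnegative triple lies in $\Tcal_s$ if and only if
\[
 z\leq\theta^{1-k}x+\bt^{1-k}y\qquad\text{for all }\theta\in(0,1).
\]
Indeed, the infimum of the right-hand side is $(x^s+y^s)^k$. In particular, $\Tcal_s$ is closed under sums and integrals.
\end{enumerate}
By (T2), if $s<1$ and $\dGAB^{\,s}$ satisfies the triangle inequality, then so does $\dsym^{\,s}$.

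The first lemma allows us to test inequalities on vectors instead of densities.

\begin{lemma}\label{lem:realize}
Let $u_1,u_2,u_3\in(0,\infty)^n$. If $\alpha+\beta=1$, assume that each has coordinate sum one. For every $\epsilon>0$, there are strictly positive step probability densities $p_1,p_2,p_3$ on a common bounded interval such that
\[
 \Big|\int p_i^\alpha p_j^\beta-\sum_{l=1}^n u_{il}^\lambda u_{jl}^{\bl}\Big|<\epsilon\qquad(1\leq i,j\leq3).
\]
\end{lemma}

\begin{proof}
Put $a=\alpha+\beta$. Take $n$ consecutive intervals of length $w$, and let $p_i=(u_{il}/w)^{1/a}$ on the $l$-th. This gives the required integrals exactly, and $p_i$ has mass $m_i=w^{1-1/a}\sum_lu_{il}^{1/a}$. If $a=1$, we are done. Otherwise, choose $w$ so that every $m_i<1$, and append an interval of length $W$ on which $p_i=(1-m_i)/W$. The integrals change by $W^{1-a}(1-m_i)^\alpha(1-m_j)^\beta$. This tends to zero as $W\to\infty$ if $a>1$, and as $W\to0$ if $a<1$.
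\end{proof}

The second lemma is the scalar inequality for $\psi(x)=x$, in directed form. We include a proof for completeness. It is a monotone-ratio argument of the type used by \citet{kafka1991}.

\begin{lemma}\label{lem:scalar}
Let $\lambda\in(0,1)$ and $e(x,y)=\lambda x+\bl y-x^\lambda y^{\bl}$. Then
\[
 \big(e(x,y),e(y,z),e(x,z)\big)\in\Tcal_{\ls}\qquad\text{for all }x,y,z\geq0.
\]
\end{lemma}

\begin{proof}
Exchanging $\lambda$ and $\bl$ reverses the arguments of $e$, so we may assume that $\lambda\leq1/2$. The function $e$ is nonnegative, convex in each argument and zero on the diagonal. Hence, if $y$ is not strictly between $x$ and $z$, then $e(x,z)\leq\max\{e(x,y),e(y,z)\}$.

Suppose that $y$ is strictly between $x$ and $z$. Put $n=1/\lambda\geq2$ and $(X,Y,Z)=(x^\lambda,y^\lambda,z^\lambda)$. Taylor's formula gives
\begin{align*}
 e(x,y)&=\frac{X^n-Y^n-nY^{n-1}(X-Y)}{n}\\
 &=|X-Y|^n\,(n-1)\int_0^1(1-t)\Big(\frac{\min\{X,Y\}}{|X-Y|}+\tau(t)\Big)^{n-2}\dd t,
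\end{align*}
where $\tau(t)=t$ if $X>Y$ and $\tau(t)=1-t$ if $X<Y$. The pairs $(X,Y)$, $(Y,Z)$ and $(X,Z)$ have the same $\tau$, and the fraction in the integrand is smallest for $(X,Z)$. Writing $e(x,z)^\lambda=w|X-Z|$, we obtain $e(x,y)^\lambda\geq w|X-Y|$ and $e(y,z)^\lambda\geq w|Y-Z|$. Adding these proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

Since $\dsym$ is unchanged when $\alpha$ and $\beta$ are exchanged, assume that $\lambda\leq1/2$. For the vectors $(x,1-x)$ and $(y,1-y)$, put
\[
 \rho(x,y)=x^\lambda y^{\bl}+(1-x)^\lambda(1-y)^{\bl},\qquad
 S(x,y)=\frac{2\psi(1)-\psi(\rho(x,y))-\psi(\rho(y,x))}{\alpha\beta}.
\]
If $G\circ\dsym$ satisfies the triangle inequality, then so does $G\circ S$ on $(0,1)$, by Lemma~\ref{lem:realize} and continuity. We use only this consequence.

\medskip\noindent\textbf{Part (a).}
Letting the first point tend to zero gives
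\begin{equation}\label{eqn:test}
 G(S(0,z))\leq G(S(0,x))+G(S(x,z)),\qquad x,z\in(0,1).
\end{equation}
For small $x$ we have $S(0,x)\leq Cx$. Uniformly in $z\in[1/4,1/2]$,
\[
 \rho(x,z)-\rho(0,z)=x^\lambda z^{\bl}+O(x),\qquad
 \rho(z,x)-\rho(z,0)=z^\lambda x^{\bl}+O(x).
\]
As $\psi'$ has a positive minimum on $[1/2,1]$, it follows that $S(x,z)\leq S(0,z)-cx^\lambda$ for some $c>0$, all such $z$ and all small $x$.

The map $z\mapsto S(0,z)$ is continuous and strictly increasing, so it sends $[1/4,1/2]$ onto an interval $[t_0,t_1]$ with $0<t_0<t_1$. By \eqref{eqn:test},
\[
 G(t)-G(t-cx^\lambda)\leq G(Cx)\qquad\text{for all }t\in[t_0,t_1].
\]
Summing over the points $t=t_1-jcx^\lambda$, $j=0,1,\dots$, that lie in $[t_0,t_1]$, we get
\[
 0<G(t_1)-G(t_0)\leq\Big(1+\frac{t_1-t_0}{cx^\lambda}\Big)G(Cx).
\]
This proves (a).

\medskip\noindent\textbf{Part (b).}
Take $G(t)=t^s$. Part (a) gives $s\leq\lambda$. Now let $z\uparrow1$ in \eqref{eqn:test}. The right-hand side has a finite limit, while $S(0,z)\to L=2(\psi(1)-\psi(0))/(\alpha\beta)$. Hence $\psi(0)$ is finite. Also $S(x,1)=L-\delta(x)$, where
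\[
 \alpha\beta\,\delta(x)=\psi(x^\lambda)+\psi(x^{\bl})-2\psi(0)\geq\psi(x^\lambda)-\psi(0).
\]
By the concavity of $t^s$ and \eqref{eqn:test}, for small $x$,
\[
 sL^{s-1}\delta(x)\leq L^s-(L-\delta(x))^s\leq(Cx)^s.
\]
Thus $\psi(y)-\psi(0)=O(y^{s/\lambda})$, and so $s\leq\lambda\kappa(\psi)$.

\medskip\noindent\textbf{Part (c).}
Here $\lambda<0$. Both $\rho(x,x/2)$ and $\rho(x/2,x)$ equal $1+O(x)$, so $S(2^{-j},2^{-j-1})=O(2^{-j})$. If $S^s$ satisfied the triangle inequality, then
\[
 S(2^{-1},2^{-n})^s\leq\sum_{j\geq1}S(2^{-j},2^{-j-1})^s<\infty
\]
uniformly in $n$. But $\rho(2^{-n},2^{-1})\to\infty$, while $\rho(2^{-1},2^{-n})\to2^{-\lambda}$. Since $\psi$ is unbounded above and $\alpha\beta<0$, the left-hand side tends to infinity, a contradiction. \qed

\subsection{An entropy lemma}

The following lemma is the central step in the proof of Theorem~\ref{thm:power}. Let $H(\theta)=-\theta\ln\theta-\bt\ln\bt$.

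\begin{lemma}\label{lem:entropy}
Let $\lambda,\theta\in(0,1)$ and $k>1/\ls$, and put $A=\theta^{1-k}$ and $B=\bt^{1-k}$. Let $r_1,r_2,r_3$ and $M_{12},M_{23},M_{13}$ be positive, and write
\[
 F_{ij}=\lambda r_i+\bl r_j-M_{ij},\qquad T_{ij}=M_{ij}\ln\frac{r_i^\lambda r_j^{\bl}}{M_{ij}}.
\]
Suppose that
\begin{gather}
 AF_{12}=\theta,\qquad BF_{23}=\bt,\qquad F_{13}=1,\label{eqn:level}\\
 A(r_1-M_{12})=r_1-M_{13},\qquad B(r_3-M_{23})=r_3-M_{13},\label{eqn:outer}\\
 A\bl(r_2-M_{12})+B\lambda(r_2-M_{23})=0.\label{eqn:middle}
\end{gather}
Then $E=AT_{12}+BT_{23}-T_{13}$ satisfies $0<E<kH(\theta)$.
\end{lemma}

\begin{proof}
The hypotheses and the conclusion are invariant under the simultaneous exchanges $r_1\leftrightarrow r_3$, $M_{12}\leftrightarrow M_{23}$, $\lambda\leftrightarrow\bl$ and $\theta\leftrightarrow\bt$. We refer to this as the symmetry. Note that
\begin{equation}\label{eqn:k}
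 k-1>\max\{\lambda/\bl,\ \bl/\lambda\}\geq1.
\end{equation}
Since $A=(1+\bt/\theta)^{k-1}$ and $B=(1+\theta/\bt)^{k-1}$, Bernoulli's inequality gives
\begin{equation}\label{eqn:bernoulli}
 A-1\geq(k-1)\bt/\theta,\qquad B-1\geq(k-1)\theta/\bt .
\end{equation}

\medskip\noindent\emph{Step 1: Ordering the six numbers.}
Put $x=r_1-r_2$ and $y=r_3-r_2$. By the definition of $F_{ij}$,
\begin{equation}\label{eqn:differences}
\begin{aligned}
 r_1-M_{12}&=F_{12}+\bl x, &\qquad r_1-M_{13}&=1+\bl(x-y),\\
 r_3-M_{23}&=F_{23}+\lambda y, & r_3-M_{13}&=1+\lambda(y-x).
\end{aligned}
\end{equation}
Substituting into \eqref{eqn:outer} and using \eqref{eqn:level}, we get
\begin{equation}\label{eqn:linear}
 (A-1)x+y=\bt/\bl,\qquad x+(B-1)y=\theta/\lambda .
\end{equation}
By \eqref{eqn:k} and \eqref{eqn:bernoulli}, the determinant $\delta=(A-1)(B-1)-1$ is positive, and
\[
 \delta x=(B-1)\frac{\bt}{\bl}-\frac{\theta}{\lambda}>0,\qquad
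 \delta y=(A-1)\frac{\theta}{\lambda}-\frac{\bt}{\bl}>0 .
\]
Thus $r_2<\min\{r_1,r_3\}$. Now \eqref{eqn:differences}, \eqref{eqn:outer} and $A,B>1$ give $M_{13}<M_{12}<r_1$ and $M_{13}<M_{23}<r_3$. By \eqref{eqn:middle}, $r_2$ lies between $M_{12}$ and $M_{23}$. In particular, $M_{13}$ is strictly the smallest of the six numbers.

\medskip\noindent\emph{Step 2: Convex ordering and the lower bound.}
Define
\begin{equation}\label{eqn:Lambda}
\begin{split}
 \Lambda(g)={}&(A-1)\lambda\, g(r_1)+(A\bl+B\lambda)\,g(r_2)+(B-1)\bl\, g(r_3)\\
 &+g(M_{13})-A\,g(M_{12})-B\,g(M_{23}).
\end{split}
\end{equation}
This functional vanishes on constants. It also vanishes on $g(t)=t$, because $AF_{12}+BF_{23}=F_{13}$. By \eqref{eqn:outer} and \eqref{eqn:middle}, the coefficients of $\ln r_1$, $\ln r_2$ and $\ln r_3$ in $E$ are $(A-1)\lambda r_1$, $(A\bl+B\lambda)r_2$ and $(B-1)\bl r_3$. Therefore
\begin{equation}\label{eqn:E}
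 E=\Lambda(\eta),\qquad\text{where }\eta(t)=t\ln t .
\end{equation}

Let $K(t)=\Lambda((\cdot-t)_+)=\Lambda((t-\cdot)_+)$. The two expressions agree because $\Lambda$ vanishes on affine functions. The function $K$ is zero outside $[M_{13},\max\{r_1,r_3\}]$, and Taylor's formula gives $\Lambda(g)=\int K(t)g''(t)\dd t$ for $g\in C^2((0,\infty))$.

We claim that $K\geq0$. By the symmetry, it suffices to prove this when $M_{23}\leq r_2\leq M_{12}$. For $t\geq M_{12}$, the expression $\Lambda((\cdot-t)_+)$ has no negative term. For $t\leq M_{23}$, the other expression gives $K(t)=(t-M_{13})_+$. For $t\in[M_{23},M_{12}]$, it gives
\[
 K(t)=(B-1)(r_3-t)+(B-1)\bl(t-r_3)_++(A\bl+B\lambda)(t-r_2)_+,
\]
where we used $t<r_1$ and $BM_{23}-M_{13}=(B-1)r_3$. This is nonnegative if $t\leq r_3$. If $t>r_3$, it equals
\[
 (A\bl+B\lambda)(t-r_2)-(B-1)\lambda(t-r_3),
\]
which is positive because $r_2<r_3$. This proves the claim. Since $K>0$ just to the right of $M_{13}$, we conclude that $E=\int K(t)t^{-1}\dd t>0$.

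\medskip\noindent\emph{Step 3: Reducing the upper bound to $M_{13}=0$.}
Subtracting a common number $m\in[0,M_{13})$ from all six numbers preserves \eqref{eqn:level}--\eqref{eqn:middle}. By \eqref{eqn:E}, it replaces $E$ by $\int K(t)(t-m)^{-1}\dd t$, which is at least $E$. Let $m\uparrow M_{13}$. It is then enough to show that
\[
 E_0:=AT_{12}+BT_{23}<kH(\theta)
\]
when $M_{13}=0$, the other five numbers are positive, and the relations of Step~1 hold. By the symmetry, we may now assume that $\theta\leq1/2$.

The inequalities $M\ln(b/M)\leq b-M$ and $r_i^\lambda r_j^{\bl}\leq\lambda r_i+\bl r_j$ give $T_{ij}\leq F_{ij}$. Hence
\begin{equation}\label{eqn:crude}
 AT_{12}\leq\theta,\qquad BT_{23}\leq\bt .
\end{equation}
If $1/4\leq\theta\leq1/2$, then $E_0\leq1<2H(1/4)<kH(\theta)$, as $H(1/4)>0.56$.

\medskip\noindent\emph{Step 4: The upper bound for $\theta<1/4$.}
Since $BM_{23}=(B-1)r_3$ and $r_2<r_3$,
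\begin{equation}\label{eqn:T23}
 BT_{23}\leq r_3\,(B-1)\ln\frac{B}{B-1}.
\end{equation}
By \eqref{eqn:differences}, \eqref{eqn:linear}, \eqref{eqn:bernoulli} and $x>0$,
\begin{equation}\label{eqn:r3}
 r_3=1+\lambda(y-x)\leq1+\frac{\theta}{B-1}\leq1+\frac{\bt}{k-1}=\frac{k-\theta}{k-1}.
\end{equation}
The function
\[
 L(q)=\frac{\ln(1/q)}{1-q}=\int_0^1\frac{\dd t}{t+(1-t)q}
\]
is positive and decreasing on $(0,1)$, so $L(1-q)/L(q)$ is increasing. Taking $q=1/B=\bt^{k-1}\leq\bt$, we obtain
\begin{equation}\label{eqn:B}
 (B-1)\ln\frac{B}{B-1}=\frac{L(1-q)}{L(q)}\ln B\leq\frac{L(\theta)}{L(\bt)}\ln B=(k-1)\frac{\theta}{\bt}\ln\frac1\theta .
\end{equation}
Combining \eqref{eqn:crude}--\eqref{eqn:B} yields
\[
 E_0\leq\theta+(k-\theta)\frac{\theta}{\bt}\ln\frac1\theta
 =k\theta\ln\frac1\theta+\theta\Big[1+(k-1)\frac{\theta}{\bt}\ln\frac1\theta\Big].
\]
For $\theta<1/4$ we have $(\theta/\bt)\ln(1/\theta)<(\ln4)/3<1/2$. As $k>2$, the bracket is less than $(k+1)/2<3k/4<k\bt$. Finally, $\theta\leq\ln(1/\bt)$, and so
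\[
 E_0<k\theta\ln(1/\theta)+k\bt\ln(1/\bt)=kH(\theta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

\noindent\textbf{Step 1: Reduction to three scale parameters.}
Put $u_i=p_i^{\alpha+\beta}$. Adjoin four atoms of unit measure to the alphabet. Let all three functions equal $\epsilon$ on one of them, and let $u_i$ equal $\epsilon$ on the $i$-th of the remaining atoms and zero on the other two. Since $\psi$ is continuous on $[0,\infty)$, it suffices to prove the inequality for these functions and let $\epsilon\downarrow0$. By the equality condition in H\"older's inequality, we may therefore assume that $\int u_i>0$ and
\[
 \rho_{ij}=\frac{\int u_i^\lambda u_j^{\bl}}{(\int u_i)^\lambda(\int u_j)^{\bl}}\in(0,1)\qquad(i<j).
\]
From now on the $\rho_{ij}$ are fixed and $\phi$ varies. For $r\in[0,\infty)^3$, define
\[
 M_{ij}=\rho_{ij}^\phi\, r_i^\lambda r_j^{\bl},\qquad F_{ij}=\lambda r_i+\bl r_j-M_{ij},\qquad F(\phi,r)=(F_{12},F_{23},F_{13}).
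\]
The choice $r_i=(\int u_i)^\phi$ gives $F_{ij}=D_{x^\phi}(u_i,u_j)$. Apply Lemma~\ref{lem:scalar} pointwise to the functions $r_iu_i/\int u_i$ and integrate. By (T2),
\begin{equation}\label{eqn:base}
 F(1,r)\in\Tcal_{\ls}\qquad\text{for all }r\in[0,\infty)^3.
\end{equation}

Fix $s_0\in(0,\ls)$ and a compact interval $J\subset(0,\infty)$ containing $1$. Put
\[
 s(\phi)=s_0\min\{1,\phi\},\qquad \Phi(\phi,r)=F_{12}^{s(\phi)}+F_{23}^{s(\phi)}-F_{13}^{s(\phi)} .
\]
We shall prove that $\Phi\geq0$ on $J\times[0,\infty)^3$. Inequality \eqref{eqn:directed} then follows by letting $s_0\uparrow\ls$, since $J$ is arbitrary.

The function $\Phi$ is continuous and is homogeneous of degree $s(\phi)$ in $r$. It vanishes at $r=(1,0,0)$ and at $r=(0,0,1)$. Let $\Delta$ be the set $\{r\geq0:\max_ir_i=1\}$ with these two points removed. It suffices to show that
\[
 N=\{(\phi,r)\in J\times\Delta:\ \Phi(\phi,r)\leq0\}
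\]
is empty.

\medskip\noindent\textbf{Step 2: Excluding the boundary.}
There is a constant $c\in(0,1)$ such that, for all $\phi\in J$,
\begin{equation}\label{eqn:Flower}
 F_{ij}\geq(1-\rho_{ij}^\phi)(\lambda r_i+\bl r_j)\geq c\max\{r_i,r_j\}.
\end{equation}
In particular, $F_{12},F_{23}>0$ on $J\times\Delta$. By (T1), $\Phi>0$ at each point of $J\times\Delta$ where $F\in\Tcal_{\ls}$. This covers three cases.
\begin{itemize}
\item If $\phi=1$, use \eqref{eqn:base}.
\item If $r_1r_3=0$, then $F_{13}=e(r_1,r_3)$, $F_{12}\geq e(r_1,r_2)$ and $F_{23}\geq e(r_2,r_3)$, so Lemma~\ref{lem:scalar} applies.
\item If $r_2=0$, then $F_{13}\leq\lambda r_1+\bl r_3=F_{12}+F_{23}$, so $F\in\Tcal_1\subset\Tcal_{\ls}$.
\end{itemize}

Next let $r=(1,r_2,r_3)$ with $\epsilon=\max\{r_2,r_3\}>0$ small. Uniformly in $\phi\in J$, both $F_{12}$ and $F_{13}$ equal $\lambda+O(\epsilon^{\bl})$. By \eqref{eqn:Flower},
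\[
 \Phi(\phi,r)\geq(c\epsilon)^{s_0}-O(\epsilon^{\bl}),
\]
which is positive for small $\epsilon$ because $s_0<\bl$. The same argument applies near $(0,0,1)$, with $\lambda$ in place of $\bl$. Thus $N$ stays away from the two removed points and is compact. Every point of $N$ has $\phi\neq1$ and $r_1,r_2,r_3>0$.

\medskip\noindent\textbf{Step 3: Excluding a first failure.}
Suppose that $N$ is nonempty, and choose $(\phi,r)\in N$ with $|\phi-1|$ minimal. Then $\Phi(\phi',\cdot)\geq0$ on $[0,\infty)^3$ for every $\phi'$ strictly between $1$ and $\phi$. By continuity, the same holds at $\phi'=\phi$. As $\Phi$ is smooth near $(\phi,r)$, at this point we have
\begin{equation}\label{eqn:first}
 \Phi=0,\qquad \nabla_r\Phi=0,\qquad (\phi-1)\,\partial_\phi\Phi\leq0 .
\end{equation}
These relations also hold at every positive multiple of $r$, so we may rescale $r$ to make $F_{13}=1$.

In this step, write $s=s(\phi)$, $k=1/s>1/\ls$ and $\theta=F_{12}^s$. Then $F_{23}^s=\bt$ and $\theta\in(0,1)$. The numbers
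\[
 A=F_{12}^{s-1}=\theta^{1-k},\qquad B=F_{23}^{s-1}=\bt^{1-k}
\]
satisfy \eqref{eqn:level}. For $i<j$,
\[
 r_i\,\partial_{r_i}F_{ij}=\lambda(r_i-M_{ij}),\qquad
 r_j\,\partial_{r_j}F_{ij}=\bl(r_j-M_{ij}),\qquad
 \phi\,\partial_\phi F_{ij}=-M_{ij}\ln\rho_{ij}^\phi=T_{ij}.
\]
Hence $\nabla_r\Phi=0$ is exactly \eqref{eqn:outer}--\eqref{eqn:middle}, and Lemma~\ref{lem:entropy} gives $0<sE<H(\theta)$.

If $\phi>1$, then $s(\cdot)$ is locally constant, and
\[
 \phi\,\partial_\phi\Phi=sE>0 .
\]
If $\phi<1$, then $\phi s'(\phi)=s$, and
\[
 \phi\,\partial_\phi\Phi=sE+\theta\ln\theta+\bt\ln\bt=sE-H(\theta)<0 .
\]
Both cases contradict \eqref{eqn:first}. Thus $N$ is empty, and \eqref{eqn:directed} is proved.

\medskip\noindent\textbf{Step 4: The metric property and sharpness.}
Return to $s=\ls\min\{1,\phi\}$. By (T2), $\dsym^{\,s}$ obeys the triangle inequality. For definiteness, put $U=\int u$ and $V=\int v$, and write
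\[
 D_\psi(u,v)=\big[\lambda\psi(U)+\bl\psi(V)-\psi(U^\lambda V^{\bl})\big]
 +\Big[\psi(U^\lambda V^{\bl})-\psi\Big(\int u^\lambda v^{\bl}\Big)\Big].
\]
Since $\Psi$ is strictly increasing and strictly convex, both brackets are nonnegative, and the first vanishes only if $U=V$. The second then vanishes only if $u=v$ almost everywhere, by the equality condition in H\"older's inequality.

Finally, $\kappa(x^\phi)=\phi$, so Theorem~\ref{thm:barrier}(b) rules out larger exponents for $\dsym$. If a larger exponent worked for $\dGAB$, then by (T1) one in $(s,1)$ would work, and by (T2) it would also work for $\dsym$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

The argument is a sign-change comparison in the style of \citet{karlin1963}. Since $f$ is increasing and convex, the limits $f(0+)$ and $f'(0+)\geq0$ are finite, $f''$ is integrable near zero, and
\begin{equation}\label{eqn:taylor}
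 f(y)=f(0+)+f'(0+)\,y+\int_0^\infty(y-t)_+f''(t)\dd t .
\end{equation}
As in Step~1 of Appendix~\ref{app:power}, we may assume that the six numbers $r_i=(\int u_i)^\phi$ and $M_{ij}=(\int u_i^\lambda u_j^{\bl})^\phi$ are positive. Fix any $\theta\in(0,1)$, put $k=1/s$, $A=\theta^{1-k}$ and $B=\bt^{1-k}$, and define $\Lambda$ by \eqref{eqn:Lambda}. No stationarity is assumed here. We have
\[
 \Lambda(f)=A\,D_\psi(u_1,u_2)+B\,D_\psi(u_2,u_3)-D_\psi(u_1,u_3),
\]
so by (T2) we must show that $\Lambda(f)\geq0$.

The functional $\Lambda$ vanishes on constants. Theorem~\ref{thm:power} for the power $\tau\phi$, together with (T1) and (T2), gives
\begin{equation}\label{eqn:powers}
 \Lambda(y^\tau)\geq0\qquad\text{for every }\tau\geq1.
\end{equation}
Put $K(t)=\Lambda((\cdot-t)_+)$ for $t>0$. By \eqref{eqn:taylor} and \eqref{eqn:powers}, it is enough to show that $\int_0^\infty Kf''\geq0$.

The function $K$ is continuous and piecewise linear. It equals the constant $\Lambda(y)\geq0$ for small $t$, and it vanishes for large $t$. Its slope can decrease only at $M_{12}$ and $M_{23}$, because all other coefficients in \eqref{eqn:Lambda} are positive. If the set $\{K<0\}$ were disconnected, the slope would take the signs $0,-,+,-,+,0$ in this order, which requires three decreases. So this set is either empty, in which case we are done, or an interval $(a,b)$ with $0<a<b<\infty$.

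Choose $C>0$ and a real $\tau$ such that $f''(t)=Ct^{\tau-2}$ at $t=a$ and at $t=b$. By the convexity of $\ln f''(e^t)$, we have $f''(t)\leq Ct^{\tau-2}$ on $(a,b)$ and $f''(t)\geq Ct^{\tau-2}$ elsewhere. The integrability of $f''$ near zero then forces $\tau>1$. Consequently,
\[
 \int_0^\infty K(t)f''(t)\dd t\geq C\int_0^\infty K(t)\,t^{\tau-2}\dd t=\frac{C}{\tau(\tau-1)}\Lambda(y^\tau)\geq0 .
\]
This proves \eqref{eqn:directed}.

The function $\Psi(t)=f(e^{\phi t})$ is strictly increasing and strictly convex, so $\dsym^{\,s}$ is a metric by Step~4 of Appendix~\ref{app:power}. If $\phi\geq1$, then $s=\ls$. If $f'(0+)>0$, then $\kappa(\psi)=\phi$. In either case, Theorem~\ref{thm:barrier}(b) gives $s^\ast\leq s$. \qed

\subsection{Proof of Proposition~\ref{prop:none}}

Write $S_\chi(u,v)=D_\chi(u,v)+D_\chi(v,u)$. Suppose that $\dsym^{\,s}$ satisfies the triangle inequality for some $s>0$. As $\alpha+\beta\neq1$, Lemma~\ref{lem:realize} shows that $S_\psi^s$ satisfies it on all positive vectors, normalized or not. Rescaling the vectors shows that $S_\chi^s$ does too, whenever $\chi(x)=c\,\psi(Tx)+c'$ with $c,T>0$. The property passes to pointwise limits of such functions.

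\medskip\noindent\textbf{Part (a).}
Let $\ell=\lim_{t\to\infty}\Psi'(t)\in(0,\infty)$. Then $(\psi(Tx)-\psi(T))/\ell\to\ln x$ as $T\to\infty$. Hence $S_{\ln}^s$ satisfies the triangle inequality on positive vectors. Part (b) of Appendix~\ref{app:barrier} shows that this is impossible, since $\ln(0+)=-\infty$.

\medskip\noindent\textbf{Part (b).}
Let $\psi(0)=0$. Let $\psi'$ be smooth and nondecreasing, equal to $1$ on $(0,2]$ and to $n!$ on $[n!+1,(n+1)!]$ for each $n\geq2$. With $T=n!$, the ratio $\psi'(Tx)/T$ tends to $0$ for $x<1$ and to $1$ for $x>1$. It is at most $1$ for $x\leq n+1$. By dominated convergence, $\psi(Tx)/T^2\to\chi(x)=(x-1)_+$. For vectors with one coordinate, $S_\chi(1/2,1)=0$, whereas
\[
 S_\chi(1/2,2)=1-\chi(2^{\bl-\lambda})-\chi(2^{\lambda-\bl})>1-\chi(2^{\bl})-\chi(2^{\lambda})=S_\chi(1,2).
\]
This violates the triangle inequality for every $s>0$. \qed

\subsection{Proof of Corollary~\ref{cor:log}}

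Let $u=p^{\alpha+\beta}/\int p^{\alpha+\beta}$ and $v=q^{\alpha+\beta}/\int q^{\alpha+\beta}$. For $\psi=\ln$, we have $\alpha\beta\,\dGAB(P,Q)=-\ln\int u^\lambda v^{\bl}$. Hence
\[
 1-\exp\{-\phi\alpha\beta\,\dGAB(P,Q)\}=1-\Big(\int u^\lambda v^{\bl}\Big)^\phi=D_{x^\phi}(u,v),
\]
and sufficiency follows from Theorem~\ref{thm:power} and (T1).

Conversely, suppose that some $s>\ls\min\{1,\phi\}$ works. By (T1), we may take $s<1$. By Lemma~\ref{lem:realize} and (T2), the $s$-th power of $D_{x^\phi}(u,v)+D_{x^\phi}(v,u)$ then satisfies the triangle inequality on the vectors $(x,1-x)$ with $0<x<1$. Appendix~\ref{app:barrier} uses only these vectors, and it gives $s\leq\ls\min\{1,\phi\}$, a contradiction. \qed

\end{document}
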